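# Variational Rényi Bounds without a Monte Carlo Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance weighted bound is loose at every finite sample size unless the encoder equals the posterior, and this gap biases learning. This paper removes the gap. We give an objective with three samples and one scalar variational parameter. Its expectation lower-bounds the log marginal likelihood for every value of the scalar and equals it at the best value. This holds for any encoder with the same null sets as the posterior and a finite evidence lower-bound, and it extends to every finite variational Rényi bound with $\alpha<1$.

We then determine the tightest $K$-sample lower-bound among objectives that are monotone and scale-equivariant in the importance weights. It is the VR-max objective of Li and Turner, shifted by a constant and given one auxiliary latent coordinate with an optimised conditional. Its gap is zero exactly when $p(B|x)\ge q(B)^K$ for all events $B$. For layered models with conditional weights bounded above and below, a sequential version with exact critics has zero gap at a sample size independent of the depth. Exactness does not remove variance: any valid and exact function of $K$ weights has variance at least $\chi^2/K$.

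## 1 Introduction

Latent variable models are usually trained by maximising a lower-bound on the log-likelihood, jointly over the model and an approximate posterior, or encoder. One objective then serves all the parameters, and its expectation never overstates the fit. The price is a gap that depends on the model, which pulls learning towards models whose posteriors are easy to approximate [2]. Reducing this bias is a main motivation for the variational Rényi (VR) bound of Li and Turner [1]. That bound equals the log-likelihood at $\alpha=0$, but its Monte Carlo (MC) approximation brings a gap back.

Work on this problem has followed three lines.

First, the gap can be made small. The importance weighted auto-encoder (IWAE) [3] and its Rényi and sequential versions have MC gaps of order $1/K$ under moment conditions [4, 5, 6]. Chérief-Abdellatif et al. [7] prove efficiency of the IWAE estimator from $N$ datapoints under a condition that requires $K$ to grow faster than $\sqrt N$.

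Second, one can give up the bound or the fixed cost. Jackknife corrections [8] reduce the bias without a general lower-bound guarantee. Randomised truncation [9] and variational rejection sampling [10] use an unbounded number of samples. Markovian score climbing [11] performs maximum likelihood estimation (MLE) with persistent Markov chains in place of a bound.

Third, a scalar variational parameter can be added. The tangent to the logarithm gives an exact *upper* bound [12, 13], which turns MLE into a saddle-point problem. Perturbative variational inference [14] uses a scalar reference energy in a lower-bound, but retains a gap.

We show that a lower-bound with fixed cost can be exact even though the encoder is wrong. The contributions are as follows.

- We introduce a three-sample bound with a scalar $b$. Its gap is at most $(1-p(x)/b)^2\,\mathrm{KL}[q\|p]$, so it is exact if *either* the scalar or the encoder is right. With one free scalar per datapoint, maximising it is exact MLE. Two samples cannot give this guarantee.
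- We find the tightest monotone $K$-sample bound for every encoder satisfying our standing assumption. It is attained by VR-max with an auxiliary coordinate. This bound is exact for some finite $K$ if and only if the VR bound is finite at $\alpha=-\infty$ and at some $\alpha>1$.
- We give an explicit sequential form of VR-max for models with $T$ stochastic layers. When the conditional weights are bounded above and below, its gap is $O(T\delta^2)$ at a fixed $K$, where $\delta\le1/2$ bounds the log error of the critics.

Several ingredients are borrowed. Estimating a squared mean by a product of independent samples is the double sampling device of reinforcement learning [15]. The entropy of best-of-$K$ sampling is known from language model alignment [16]. Our convex minorant construction is Myerson's ironing [17], and the condition $p(B|x)\ge q(B)^K$ is Border's feasibility condition for auctions [18]. The convex order was applied to MC objectives in [19], and the critics of Section 4.2 play the role of twisting functions [20]. All proofs are in the appendix.

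## 2 Background

This section reviews the VR bound and two facts used in the analysis of VR-max.

### 2.1 The VR bound and its Monte Carlo approximation

Consider a model $p(h,x)$ with latent variable $h$ and $0<p(x)<\infty$, and an encoder $q(h)$. Inside a divergence, $p$ stands for the posterior $p(h|x)$. Write
$$w(h)=\frac{p(h,x)}{q(h)},\qquad W(h)=\frac{w(h)}{p(x)}.$$

**Standing assumption.** The encoder and the posterior have the same null sets, and $\mathrm{KL}[q\|p]<\infty$.

Thus $W>0$, $\mathbb E_qW=1$, and $\log w$ is integrable. The VR bound [1] is
$$\mathcal L_\alpha=\frac1{1-\alpha}\log\mathbb E_q\big[w^{1-\alpha}\big]=\log p(x)-\mathrm D_\alpha[q\|p],$$
where $\mathrm D_\alpha$ is Rényi's divergence. In particular $\mathcal L_0=\log p(x)$, $\mathcal L_1=\mathcal L_{\rm VI}=\mathbb E_q\log w$, and $\mathcal L_{-\infty}=\log\operatorname{ess\,sup}w$.

For independent $h_1,\dots,h_K\sim q$, the MC approximation is
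$$\hat{\mathcal L}_{\alpha,K}=\frac1{1-\alpha}\log\frac1K\sum_{k=1}^K w(h_k)^{1-\alpha}.$$
The case $\alpha=0$ is IWAE. The limit $\hat{\mathcal L}_{-\infty,K}=\max_k\log w(h_k)$ is *VR-max*. For finite $\alpha<1$ and finite $K$, Jensen's inequality gives $\mathbb E\hat{\mathcal L}_{\alpha,K}<\mathcal L_\alpha$ unless $q$ is the posterior.

### 2.2 Best-of-$K$ sampling and mean-preserving noise

VR-max can exceed $\log p(x)$ in expectation, but only by a universal constant. Define
$$c_K=\log K-1+\frac1K,\qquad \mathcal V_K=\mathbb E\hat{\mathcal L}_{-\infty,K}-c_K .$$
When there are no ties, the best of $K$ draws from $q$ has KL divergence $c_K$ from $q$ (see [16]). The next proposition restates this fact.

**Proposition 1.** *For any positive weight $w$ with mean $p(x)$, we have $\mathcal V_K\le\log p(x)$. If the law of $w$ has no atoms, then $\mathcal V_K=\log p(x)-\mathrm{KL}[\pi_K\|p]$, where $\pi_K$ is the law of the draw with the largest weight.*

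We also use Strassen's theorem [21], in the quantile form of [22, Section 3.A].

**Proposition 2.** *Let $Q$ and $\tilde Q$ be the quantile functions of two integrable laws on $\mathbb R$. Suppose $\int_0^u\tilde Q\le\int_0^uQ$ for all $u\in[0,1]$, with equality at $u=1$. Then there are random variables $X$ and $\tilde X$ with these laws such that $\mathbb E[\tilde X|X]=X$.*

## 3 A three-sample bound with no gap

### 3.1 The bound

Fix a finite $\alpha<1$, and let $Y=w(h)^{1-\alpha}$ and $Z=\mathbb EY$. Assume $Z<\infty$, which is automatic for $0\le\alpha<1$. Let $b>0$ be a guess for $Z$, called the *critic*, and put $z=Z/b$. Then
$$\log Z=\log b+(z-1)-(z-1)^2r(z),\qquad r(y)=\frac{y-1-\log y}{(y-1)^2},\quad r(1)=\frac12. \tag{1}$$

Two independent samples estimate $(z-1)^2$ without bias. The function $r$ is convex, so a third sample over-estimates $r(z)$ on average. Jensen's inequality is therefore needed only in a term whose coefficient vanishes at $b=Z$.

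With independent copies $Y_1,Y_2,Y_3$ of $Y$ and $y_k=Y_k/b$, define
$$F_b=\log b+\frac{y_1+y_2+y_3}{3}-1-(y_1-1)(y_2-1)\,r(y_3),\qquad \mathcal T_\alpha(q,b)=\frac{\mathbb EF_b}{1-\alpha}. \tag{2}$$

**Theorem 1.** *Let $\alpha<1$ be finite and $\mathcal L_\alpha<\infty$. For every $b>0$,*
$$0\le\mathcal L_\alpha-\mathcal T_\alpha(q,b)\le\Big(1-\frac Zb\Big)^2\big(\mathcal L_\alpha-\mathcal L_{\rm VI}\big). \tag{3}$$
*In particular $\max_b\mathcal T_\alpha(q,b)=\mathcal L_\alpha$. Also $\mathcal T_\alpha(q,b)\to\mathcal L_{\rm VI}$ as $b\to\infty$. If $q$ is not the posterior, then $\partial_b\mathcal T_\alpha$ is positive for $b<Z$ and negative for $b>Z$.*

A wrong critic never invalidates the bound, and any $b\ge Z/2$ does at least as well as traditional variational inference (VI). The critic is fitted by maximising the same objective as the other parameters. Since $\log b+z-1\ge\log Z$, the same critic also gives an upper bound, and the two bounds meet at $b=Z$.

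The proof uses only that $Y$ is positive with integrable $Y$ and $\log Y$. It therefore also applies to averages of weights and to likelihood estimates from particle filters or annealed importance sampling, whenever they have these properties.

Now consider a dataset $\{x_n\}_{n=1}^N$ and model parameters $\varphi$. Let $\Lambda(\varphi)=\sum_n\log p(x_n|\varphi)$, and let $\mathcal O(\varphi,q,b)$ be the sum of the bounds $\mathcal T_0$ with critics $b_1,\dots,b_N$.

**Corollary 1.** *Suppose the standing assumption holds for all datapoints, parameters and encoders considered.*

1. *For every $q$, $\max_b\mathcal O(\varphi,q,b)=\Lambda(\varphi)$. Hence the maximisers in $\varphi$ are exactly the maximum likelihood estimates.*
2. *Suppose $\mathcal O$ and $\Lambda$ are differentiable on an open set of model and encoder parameters, with $b\in(0,\infty)^N$. Then $\varphi$ is stationary for $\Lambda$ if and only if it is part of a stationary point of $\mathcal O$.*
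3. *Suppose $(q,b)$ is restricted to any family, such as the outputs of an inference network. If $\hat\varphi$ is part of a maximiser of $\mathcal O$ and $\varphi^*$ maximises $\Lambda$, then*
$$\Lambda(\varphi^*)-\Lambda(\hat\varphi)\le\inf_{q,b}\sum_n\Big(1-\frac{p(x_n|\varphi^*)}{b_n}\Big)^2\,\mathrm{KL}\big[q(h|x_n)\,\|\,p(h|x_n,\varphi^*)\big].$$

With free critics, the estimator thus inherits every statistical property of the MLE at $K=3$, for all $N$. The optimal value no longer depends on the encoder. The encoder still affects the variance, and it can be trained for that purpose by a separate criterion.

### 3.2 Sample size and variance

Consider laws on $(0,\infty)$ under which $Y$ and $\log Y$ are integrable. Call a real function $F(Y_1,\dots,Y_K)$ of i.i.d. samples *valid* if $\mathbb EF\le\log\mathbb EY$ for every such law that makes $F$ integrable. Call it *exact* at a law if equality holds there. Write $\chi^2=\operatorname{Var}(Y/\mathbb EY)$.

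**Theorem 2.**

1. *For no finite $K$ is a single function $F$ exact at all laws on $\{1,2\}$.*
2. *For $K\le2$, no valid $F$ is exact at all finitely supported laws with mean one.*
3. *If $F$ is valid and exact at a law, then $\operatorname{Var}F\ge\chi^2/K$ under that law.*
4. *Let $K=3m$, and apply (2) to three independent averages of $m$ samples. If $\chi^2<\infty$ and $\mathbb E\log^2Y<\infty$, then at $b=Z$,*
$$\operatorname{Var}F_b\le\frac{\chi^2}K+\frac{9(\chi^2)^2}{K^2}\,\mathbb E\,r(Y/Z)^2<\infty.$$

So an extra parameter is necessary, and three is the least sample size for which knowing $Z$ always suffices. The block version has the smallest possible variance to first order. Part 3 is also a limitation, because $\chi^2$ can be exponentially large in the dimension of $h$. Section 4.2 avoids this cost for layered models.

### 3.3 Stochastic approximation with mini-batches

In Bayesian inference the latent variable is a global parameter $\theta$, and sub-sampling the data introduces a second bias [1]. The construction above can remove this bias too, because its first two samples need not be positive.

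Let $p_0$ be the prior and $\mathcal S$ a uniformly drawn mini-batch of size $M$. For $\theta\sim q$, put
$$X=(1-\alpha)\Big[\log\frac{p_0(\theta)}{q(\theta)}+\frac NM\sum_{n\in\mathcal S}\log p(x_n|\theta)\Big].$$
The Poisson estimator [23] is $\hat y=\prod_{i=1}^P(1+X_i-\log b)$. Here $P\sim\mathrm{Poisson}(1)$, and the $X_i$ share one $\theta$ but use independent mini-batches. Take independent $\hat y_1,\hat y_2,X$ and define
$$\tilde F_b=\log b+\frac{\hat y_1+\hat y_2}2-1-(\hat y_1-1)(\hat y_2-1)\Big(\frac12+(\log b-X)_+\Big).$$

**Corollary 2.** *Let $\alpha<1$ be finite, $M\ge1$ and $\mathbb Ee^{|X|}<\infty$. Then $\mathbb E\tilde F_b/(1-\alpha)$ is at most the full-data bound $\mathcal L_\alpha$, with equality at $b=Z$.*

This uses three parameter samples and, on average, three mini-batches. It is a statement about bias only. The variance can be very large or infinite.

## 4 VR-max and the tightest monotone bound

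The gradient of $\hat{\mathcal L}_{\alpha,K}$ is a weighted average of the gradients of $\log w(h_k)$. It is therefore no larger than the largest of them, and it can be estimated by back-propagating one selected sample [1, 3]. Objective (2) lacks this property. This section determines what can be achieved while keeping it.

### 4.1 The optimal gap

Call $F(h_{1:K};\ell)$, with $\ell\in\mathbb R^K$, a *monotone objective* if it is non-decreasing in each $\ell_k$, adding a constant to all the $\ell_k$ adds that constant to $F$, and $F(h_{1:K};0)$ is integrable. Call it *valid for $q$* if
$$\mathbb E\,F\big(h_{1:K};\ell(h_1),\dots,\ell(h_K)\big)\le\log\mathbb E_qe^{\ell}\qquad\text{for all }\ell\in L^1(q).$$
Its *value* on the model is this expectation at $\ell=\log w$.

The class of valid monotone objectives contains $\hat{\mathcal L}_{\alpha,K}$ for all $\alpha\ge0$ and is closed under convex combinations. An objective may be tuned to the model at hand, provided it remains valid for all other models.

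Let $Q$ be the quantile function of $W$ under $q$, and let $L(u)=\int_0^uQ$. Let $\Gamma$ be the greatest convex minorant of $y\mapsto L(y^{1/K})$ on $[0,1]$, with right derivative $\Gamma'$. Define
$$\Delta_K=-\int_0^1\log\Gamma'(y)\,dy. \tag{4}$$

Finally, add to the model an auxiliary coordinate $\zeta\sim\mathrm{Uniform}(0,1)$ that is independent of $(h,x)$. This leaves $p(x)$ unchanged. Extend the encoder by a positive conditional density $q(\zeta|h)$, so that the weight becomes $w(h)/q(\zeta|h)$.

**Theorem 3.** *Let $K\ge2$ and keep $q(h)$ fixed.*

1. *Every monotone $K$-sample objective that is valid for $q$ has value at most $\log p(x)-\Delta_K$.*
2. *VR-max on the extended model attains this value:*
$$\max_{q(\zeta|h)}\mathcal V_K=\log p(x)-\Delta_K .$$
*Some maximiser depends on $h$ only through $w(h)$ and, after averaging over $\zeta$, gives a valid monotone objective.*
3. *$\Delta_K$ is the minimum of $\mathrm{KL}[\pi\|p]$ over all laws $\pi$ obtainable by selecting, possibly at random, one of $K$ independent draws from $q$.*
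4. *$\Delta_K=0$ if and only if*
$$p(B|x)\ge q(B)^K\qquad\text{for all measurable }B. \tag{5}$$
*In that case the sample selected by the maximiser in part 2 is an exact posterior draw.*

The mechanism is as follows. VR-max is largest when the normalised weights have the law of $KU^{K-1}$, with $U$ uniform. It thus prefers weights with a specific, non-zero spread. If the error of the encoder produces less spread than this, the auxiliary coordinate supplies the rest, and the objective no longer depends on that error.

No $\alpha\ge0$ behaves in this way. By Jensen's inequality, the extended $\mathbb E\hat{\mathcal L}_{\alpha,K}$ is then at most the IWAE bound of the original encoder.

Condition (5) can be checked using two Rényi divergences.

**Corollary 3.** *$\Delta_K=0$ for some finite $K$ if and only if $\mathcal L_{-\infty}<\infty$ and $\mathcal L_\gamma>-\infty$ for some finite $\gamma>1$. It is necessary that $K\ge e^{\mathrm D_\infty[p\|q]}$, and it is sufficient that*
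$$K\ge\frac\gamma{\gamma-1}+2e^{\mathrm D_\infty[p\|q]}\max\{1,\mathrm D_\gamma[q\|p]\}.$$

For example, take a variational auto-encoder with a Gaussian prior and a Lipschitz decoder that outputs Bernoulli logits or the mean of a fixed-variance Gaussian. Then $p(x|h)$ is bounded and $-\log p(x|h)\le C(1+\|h\|^2)$. Both finiteness conditions hold even when $q$ is the prior, although the required $K$ may be very large.

There is also a consequence for learning. Suppose some encoder in the family satisfies (5) for every datapoint at a maximum likelihood estimate, and the auxiliary conditionals are unrestricted. The summed bound then reaches $\max\Lambda$ and never exceeds $\Lambda$. Hence every global maximiser of VR-max gives a maximum likelihood estimate.

### 4.2 Explicit implementation for layered models

When the weights are bounded above and below, the auxiliary noise can be written down using a critic. It can also be applied one layer at a time.

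Let $h=(h_1,\dots,h_T)$, where subscripts now index layers, and let $q(h)=\prod_tq_t(h_t|h_{<t})$. For $0\le t<T$, let $b_t(h_{1:t})>0$ be a critic for $p(h_{1:t},x)$, and set $b_T=p(h,x)$. For $T=1$ the only critic is the scalar $b_0$. Fix $A\ge4$ and put
$$K=1+\lceil2A\log A\rceil,\qquad a=1-\frac1{2A},\qquad m_-=a^{K-1},\qquad m_+=\frac{1-a^K}{1-a}.$$
The numbers $m_-$ and $m_+$ are the averages of $Kv^{K-1}$ over $(0,a)$ and $(a,1)$.

> **Algorithm 1 (sequential VR-max).** For $t=1,\dots,T$:
>
> 1. Draw $K$ independent candidates for $h_t$ from $q_t(\cdot|h_{<t})$.
> 2. For each candidate compute $y=b_t/(b_{t-1}q_t)$ and clip it to $[m_-,m_+]$.
> 3. Independently for each candidate, draw $V\sim\mathrm{Uniform}(a,1)$ with probability $(y-m_-)/(m_+-m_-)$. Otherwise draw $V\sim\mathrm{Uniform}(0,a)$.
> 4. Keep the candidate with the largest $V$, and call its values $(h_t,y_t,V_t)$.
>
> Return $h$ and
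> $$\hat{\mathcal S}=\log\frac{p(h,x)}{q(h)}+\sum_{t=1}^T\Big(\log\frac{KV_t^{K-1}}{y_t}-c_K\Big).$$

Step 3 replaces the weight $y$ by a noisy weight $KV^{K-1}$ with mean $y$. Step 4 is a VR-max step on the noisy weights.

**Theorem 4.**

1. *For any critics, $\mathbb E\hat{\mathcal S}\le\log p(x)$.*
2. *Suppose that for all $t$ and $h$,*
$$\frac eA\le\frac{p(h_t|h_{<t},x)}{q_t(h_t|h_{<t})}\le\frac Ae,\qquad\Big|\log\frac{b_t(h_{1:t})}{p(h_{1:t},x)}\Big|\le\delta\le\frac12 .$$
*Then $\log p(x)-\mathbb E\hat{\mathcal S}\le16\,T\delta^2\log^2A$.*
3. *If moreover $\delta=0$, then the bound is exact, $h$ is an exact posterior draw, and $\operatorname{Var}\hat{\mathcal S}=T(1-1/K)^2$.*

The algorithm draws $KT$ candidates, with $K$ independent of $T$, even though $\mathrm{KL}[q\|p]$ may grow linearly in $T$. The remaining task is to fit the critics. These are scalar-valued functions that need not be normalised or sampled from.

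## 5 Examples

We work out two examples analytically.

### 5.1 Bayesian linear regression

Li and Turner illustrate hyper-parameter bias by fitting a factorised Gaussian to a correlated two-dimensional Gaussian posterior. For this example the sample size needed for exactness can be found precisely.

**Proposition 3.** *Let the posterior be a non-degenerate bivariate Gaussian with correlation $\rho$, and let $K\ge2$. Some factorised Gaussian encoder has $\Delta_K=0$ if and only if*
$$K\ge\frac{1+|\rho|}{1-|\rho|}.$$

Thus $K=5$ suffices for $|\rho|\le2/3$, and $K=50$ suffices for $|\rho|\le49/51$.

Take a factorised Gaussian prior and a non-singular Gram matrix $G$. The posterior correlation satisfies $|\rho|\le|G_{12}|/\sqrt{G_{11}G_{22}}$ at every noise level $\sigma$. One finite $K$ therefore makes the optimised, extended VR-max bound coincide with the whole curve $\sigma\mapsto\log p(\mathcal D|\sigma)$. If $\rho\ne0$, IWAE with any factorised Gaussian encoder lies strictly below that curve for every finite $K$.

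### 5.2 Independent layers

Take $T$ independent copies of one model and encoder $(p_1,q_1)$, whose normalised weight is non-constant and lies in $[e/A,A/e]$. Jensen's inequality and subadditivity of the square root give
$$\mathbb E\log\frac1K\sum_kW_k\le2\log\big(\sqrt K\,\mathbb E\sqrt W\big)=\log K-T\,\mathrm D_{1/2}[q_1\|p_1].$$
So IWAE needs exponentially many samples to keep its gap bounded. Averaging separately in each layer gives $T$ times the one-layer IWAE gap, which is of order $T/K$.

In this model the exact critics are partial products of the joint densities, multiplied by $T$ scalars. With them, Algorithm 1 has zero gap and variance less than $T$ at a fixed $K$.

## 6 Conclusion

A fixed sample size and a misspecified encoder do not force a variational gap. Under the standing assumption, three samples and one optimised scalar recover the log-likelihood and every finite VR bound with $\alpha<1$. Among valid monotone objectives, VR-max with an auxiliary coordinate is optimal, and condition (5) says when it is exact.

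These results concern expected objectives and their optima. We have not proved convergence rates for stochastic training, and we report no experiments. Future work should study how accurately amortised critics can be learned in deep models, and how to control the variance of the mini-batch estimator.

# Appendix

Section A proves the results on the three-sample bound. Section B treats the optimality of VR-max, Section C the sequential algorithm, and Section D the Gaussian example.

## A Proofs for the three-sample bound

**Lemma 1.** *For $y>0$,*
$$r(y)=\int_0^\infty\frac{dt}{(1+t)^2(t+y)}.$$
*Hence $r$ is positive, decreasing and convex. Also $r(y)\le\frac12+(-\log y)_+$.*

*Proof.* For $y\neq1$, integrate the identity
$$\frac{(y-1)^2}{(1+t)^2(t+y)}=\frac{y-1}{(1+t)^2}-\Big(\frac1{1+t}-\frac1{t+y}\Big)$$
over $t>0$. For $y=1$ the integral equals $1/2$. The last claim follows from monotonicity and the estimate $|yr'(y)|\le\int_0^\infty y(t+y)^{-2}dt=1$. ∎

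### A.1 Proof of Theorem 1

Put $\bar Y=Y/Z$ and
$$j(u)=\mathbb E\frac1{u+\bar Y}-\frac1{u+1},\qquad u>0.$$
Jensen's inequality gives $j\ge0$. It gives $j>0$ everywhere unless $\bar Y=1$ almost surely, that is, unless $q$ is the posterior.

For fixed $y$, the function $u\mapsto(u+y)^{-1}-(u+1)^{-1}$ has constant sign and integral $-\log y$. Since $\log Y$ is integrable, Fubini's theorem gives
$$\int_0^\infty j(u)\,du=-\mathbb E\log\bar Y=(1-\alpha)(\mathcal L_\alpha-\mathcal L_{\rm VI}). \tag{6}$$

Substituting $t=zu$ in Lemma 1 gives
$$\mathbb E\,r(z\bar Y)-r(z)=\int_0^\infty\frac{j(u)}{(1+zu)^2}\,du<\infty.$$
So $F_b$ is integrable, and by independence
$$\mathbb EF_b=\log b+z-1-(z-1)^2\,\mathbb E\,r(z\bar Y).$$
Subtracting this from (1) yields an exact formula for the gap:
$$g(z):=\log Z-\mathbb EF_b=\int_0^\infty\Big(\frac{z-1}{1+zu}\Big)^2j(u)\,du. \tag{7}$$

Equations (6) and (7) give (3). As $b\to\infty$ we have $z\to0$, and dominated convergence gives $g(z)\to\int j$. This is the stated limit. Finally,
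$$g'(z)=2(z-1)\int_0^\infty\frac{1+u}{(1+zu)^3}\,j(u)\,du.$$
Differentiation under the integral is justified because the fraction is bounded in $u$, locally uniformly in $z>0$. If $q$ is not the posterior, then $g'(z)$ has the sign of $z-1$. Since $z=Z/b$, the claim about $\partial_b\mathcal T_\alpha$ follows. ∎

### A.2 Proof of Corollary 1

Part 1 follows by applying Theorem 1 to each datapoint.

For part 2, note that $\Lambda-\mathcal O$ is non-negative, so its gradient vanishes wherever it is zero. At a stationary point of $\mathcal O$, Theorem 1 shows that for each $n$ either $b_n=p(x_n|\varphi)$ or the encoder is exact. Hence $\Lambda-\mathcal O=0$ there, and $\nabla\Lambda=0$. Conversely, suppose $\nabla\Lambda(\varphi)=0$. Take any encoder and $b_n=p(x_n|\varphi)$. Again $\Lambda-\mathcal O=0$, so $\nabla\mathcal O=0$.

For part 3, use $\Lambda(\hat\varphi)\ge\max\mathcal O\ge\mathcal O(\varphi^*,q,b)$ and then (3). ∎

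### A.3 Proof of Theorem 2

1) If $\mathbb P(Y=2)=s$, then $\mathbb EF$ is a polynomial in $s$. The function $\log\mathbb EY=\log(1+s)$ is not.

2) Suppose such an $F$ exists. Fix a finite set $S\subset(0,\infty)$ containing $1/2$ and $2$. For a law $\nu$ on $S$ with mean $Z(\nu)$, put
$$P(\nu)=\mathbb E_\nu F-(Z(\nu)-1).$$
This is a polynomial of degree at most two on the simplex, and $P\le\log Z-Z+1\le0$.

The hyperplane $Z=1$ meets the interior of the simplex, and $P$ vanishes on the intersection. Hence $P=(Z-1)\,l$ with $l$ affine. Since $P$ does not change sign across the hyperplane, $l$ also vanishes there. Thus $P=-c\,(Z-1)^2$ for a constant $c$.

Restricting to laws on $\{1/2,2\}$ shows that $c$ does not depend on $S$. Taking $\nu$ to be a point mass at any $y>0$ now gives
$$y-1-c(y-1)^2\le\log y.$$
This fails as $y\to0$.

3) Assume $\operatorname{Var}F<\infty$ under the law $\nu$ at which $F$ is exact. Let $f$ be bounded with $\mathbb E_\nu f=0$, and put $\nu_\epsilon=(1+\epsilon f)\nu$ for small $|\epsilon|$. The function $\epsilon\mapsto\log Z(\nu_\epsilon)-\mathbb E_{\nu_\epsilon}F$ is smooth, non-negative, and zero at $\epsilon=0$. Its derivative there vanishes, so
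$$\mathbb E[\bar Yf(Y)]=\operatorname{Cov}\Big(F,\sum_kf(Y_k)\Big)\le\sqrt{K\operatorname{Var}F\cdot\mathbb Ef^2}.$$
Taking the supremum over such $f$ with $\mathbb Ef^2\le1$ gives $\chi^2\le K\operatorname{Var}F$. This is the Cramér–Rao argument.

4) At $b=Z$, the normalised block averages $y_k$ are independent with mean one and variance $\chi^2/m$. The linear term and the product term of (2) are therefore uncorrelated, and
$$\operatorname{Var}F_b=\frac{\chi^2}{3m}+\Big(\frac{\chi^2}{m}\Big)^2\,\mathbb E\,r(y_3)^2 .$$
The function $r^2$ is convex, so $\mathbb E\,r(y_3)^2\le\mathbb E\,r(\bar Y)^2$. The latter is finite by Lemma 1. ∎

### A.4 Proof of Corollary 2

We have $\mathbb E[X|\theta]=\log Y$, and hence $Z\le\mathbb Ee^X<\infty$. The identity $\mathbb E s^P=e^{s-1}$ gives
$$\mathbb E\big[|\hat y|\,\big|\,\theta\big]=\exp\Big(\mathbb E\big[|1+X-\log b|\,\big|\,\theta\big]-1\Big)\le\mathbb E\big[e^{|X-\log b|}\,\big|\,\theta\big].$$
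So $\hat y$ is integrable. The same identity gives $\mathbb E[\hat y|\theta]=Y/b$. Therefore
$$\mathbb E\tilde F_b=\log b+z-1-(z-1)^2\Big(\frac12+\mathbb E(\log b-X)_+\Big).$$
Two applications of Jensen's inequality give
$$\mathbb E(\log b-X)_+\ge(\log b-\mathbb E\log Y)_+\ge(-\log z)_+.$$
Lemma 1 and (1) now give $\mathbb E\tilde F_b\le\log Z$, with equality at $z=1$. ∎

## B Proofs for VR-max

### B.1 Proof of Proposition 1

The maximum of $K$ independent uniforms has density $Ku^{K-1}$, and
$$\int_0^1Ku^{K-1}\log(Ku^{K-1})\,du=c_K.$$
With $Q$ the quantile function of $W$, it follows that
$$\log p(x)-\mathcal V_K=\int_0^1Ku^{K-1}\log\frac{Ku^{K-1}}{Q(u)}\,du. \tag{8}$$
Since $\int_0^1Q=1$, the right side is a KL divergence and is non-negative.

If the distribution function $H$ of $W$ is continuous, then $d\pi_K/dq=KH(W)^{K-1}$ and $H(W)$ is uniform under $q$. The right side of (8) is then $\mathrm{KL}[\pi_K\|p]$. ∎

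### B.2 Proof of Theorem 3

Put $R(u)=\Gamma'(u^K)$ for $0<u<1$, and let $U$ be uniform on $(0,1)$.

**Lemma 2.** *The function $R$ is positive and non-decreasing. Moreover:*

- *(a) $\int_0^1Q/R=1$;*
- *(b) $\log R$ is integrable;*
- *(c) $R(U)=\tilde R(Q(U))$ almost surely, for a measurable function $\tilde R$.*

*Proof.* The function $y\mapsto L(y^{1/K})$ is continuous and non-negative, with values $0$ and $1$ at the endpoints. Its greatest convex minorant $\Gamma$ is therefore continuous and non-decreasing, with the same endpoint values. It is affine on every interval where the two functions differ.

Call the components $(s,t)$ of the open set $\{u:\Gamma(u^K)<L(u)\}$ *blocks*. On a block, $R$ is the constant $(L(t)-L(s))/(t^K-s^K)>0$. Hence
$$\int_s^t\frac QR=t^K-s^K=\int_s^tKu^{K-1}du.$$
Outside the blocks, the non-negative function $L(u)-\Gamma(u^K)$ is zero, so its derivative vanishes wherever it exists. Thus $Q(u)=Ku^{K-1}R(u)$ for almost every such $u$.

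It follows that $R>0$ almost everywhere, and then everywhere by monotonicity. Adding the contributions of the blocks and their complement proves (a).

For (b), convexity gives $R(u)\le1/(1-u^K)$, whose logarithm is integrable. In the other direction,
$$\log R=\log Q-\log(Q/R)\ge\log Q-Q/R,$$
which is integrable by (a) and the standing assumption.

For (c), suppose $Q$ is constant on an open interval $I$. Since $K\ge2$ and $Q>0$, the function $y\mapsto L(y^{1/K})$ is strictly concave on the corresponding interval. It cannot touch a convex minorant at an interior point. So $I$ lies in one block, and $R$ is constant on $I$. We may therefore define $\tilde R(t)$ as the value of $R$ at the midpoint of $[\,q(W<t),\,q(W\le t)\,]$. ∎

The substitution $y=u^K$ in (4) gives
$$\int_0^1Ku^{K-1}\log R(u)\,du=-\Delta_K, \tag{9}$$
which is finite by (b). We now prove the four parts of the theorem.

1) Let $\ell=\log w$ and $\tau=\log\tilde R(W)$. Both lie in $L^1(q)$. By Lemma 2(a), $\mathbb E_qe^{\ell-\tau}=p(x)$. Since $R$ is non-decreasing, (9) gives $\mathbb E\max_k\tau(h_k)=-\Delta_K$.

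Any monotone objective satisfies
$$F(h_{1:K};\ell)\le F(h_{1:K};\ell-\tau)+\max_k\tau(h_k).$$
Take expectations and apply validity to $\ell-\tau$. This gives $\mathbb EF(h_{1:K};\ell)\le\log p(x)-\Delta_K$.

2) Put $\tilde Q(u)=Ku^{K-1}R(u)$. This function is positive and strictly increasing, and
$$\int_0^u\tilde Q=\Gamma(u^K)\le L(u),$$
with equality at $u=1$. By Proposition 2 there is a variable $\tilde W$ with quantile function $\tilde Q$ and $\mathbb E[\tilde W|W]=W$.

Let $\nu_h$ be the conditional law of $\tilde W/W$ given $W=W(h)$. It lives on $(0,\infty)$ and has mean one. Let $\xi_h$ be the quantile function of the probability measure $s\,\nu_h(ds)$, and set $q(\zeta|h)=1/\xi_h(\zeta)$. For any measurable $f\ge0$,
$$\int_0^1f(\xi_h(\zeta))\,q(\zeta|h)\,d\zeta=\int f(s)\,\nu_h(ds).$$
So $q(\zeta|h)$ is a density, and the extended normalised weight $W(h)/q(\zeta|h)$ has the law of $\tilde W$. Applying (8) to $\tilde Q$ and using (9) gives $\mathcal V_K=\log p(x)-\Delta_K$.

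For this conditional, $\log q(\zeta|h)$ is integrable, because $\log W$ and $\log\tilde W$ are. The objective
$$F(h_{1:K};\ell)=\mathbb E_\zeta\max_k\big(\ell_k-\log q(\zeta_k|h_k)\big)-c_K$$
is monotone, and it is valid by Proposition 1.

For any other conditional, the pointwise inequality in part 1 still holds for the maximum. Proposition 1, applied to the weight $e^{\ell-\tau}/q(\zeta|h)$, then gives $\mathcal V_K\le\log p(x)-\Delta_K$.

3) Consider a selection rule with probabilities $s_k(h_{1:K})$ and output law $\pi$. Then $\pi\le Kq$, so $\mathrm{KL}[\pi\|q]$ is finite. The objective
$$F=\sum_ks_k\ell_k-\mathrm{KL}[\pi\|q]$$
is monotone. Its expectation is $\mathbb E_\pi\ell-\mathrm{KL}[\pi\|q]\le\log\mathbb E_qe^\ell$, so it is valid. Its value is $\log p(x)-\mathrm{KL}[\pi\|p]$, and part 1 gives $\mathrm{KL}[\pi\|p]\ge\Delta_K$.

Conversely, $\tilde W$ has no atoms. By Proposition 1, the pair $(h,\zeta)$ selected in part 2 has KL divergence $\Delta_K$ from the extended posterior. Discarding $\zeta$ cannot increase this divergence, so the minimum is attained.

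4) Since $\int_0^1\Gamma'=1$, Jensen's inequality shows that $\Delta_K=0$ if and only if $\Gamma(y)=y$. This holds if and only if
$$L(u)\ge u^K\qquad\text{for all }u\in[0,1]. \tag{10}$$
We always have $p(B|x)=\mathbb E_q[W1_B]\ge L(q(B))$, so (10) implies (5).

Conversely, fix $u\in(0,1)$ and put $t=Q(u)$. Applying (5) to $\{W<t\}$ and $\{W\le t\}$ gives (10) at both ends of the interval $[\,q(W<t),\,q(W\le t)\,]$, which contains $u$. On this interval $L$ is affine and $u^K$ is convex, so (10) holds throughout it.

The statement about exact posterior draws follows from the proof of part 3. ∎

### B.3 Proof of Corollary 3

Suppose (10) holds. Then
$$(1-u)Q(u)\le1-L(u)\le1-u^K\le K(1-u),$$
so $W\le K$ almost surely. Also $Q(u)\ge L(u)/u\ge u^{K-1}$, so $\mathbb E_qW^{1-\gamma}<\infty$ for $1<\gamma<K/(K-1)$. This proves necessity.

For sufficiency, write $\omega=\operatorname{ess\,sup}W=e^{\mathrm D_\infty[p\|q]}$, $D=\mathrm D_\gamma[q\|p]$ and $\gamma'=\gamma/(\gamma-1)$. Fix $B$ and let $s=1-q(B)$.

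If $s\le1/(2\omega)$, then since $K\ge2\omega$,
$$p(B|x)\ge1-\omega s\ge e^{-2\omega s}\ge e^{-Ks}\ge q(B)^K.$$

If $s>1/(2\omega)$, apply Hölder's inequality to $q(B)=\mathbb E_p[1_BW^{-1}]$. This gives $q(B)^{\gamma'}\le e^Dp(B|x)$. Since $K-\gamma'\ge2\omega D$,
$$q(B)^K\le q(B)^{\gamma'}e^{-(K-\gamma')/(2\omega)}\le q(B)^{\gamma'}e^{-D}\le p(B|x).$$
So (5) holds in both cases. ∎

## C Proof of Theorem 4

1) Let $n_t(v|h_{1:t})$ be the density of $V$ in step 3. By construction $\int Kv^{K-1}n_t\,dv=y_t$. Hence
$$\tilde n_t(v|h_{1:t})=\frac{Kv^{K-1}}{y_t}\,n_t(v|h_{1:t})$$
is a probability density. Let $P$ be the law with density $p(h|x)\prod_t\tilde n_t$, and let $\Pi$ be the law of the retained pairs $(h_t,V_t)_{t\le T}$.

Given the past, let $H_t$ be the distribution function of one candidate's $V$. It is continuous. The retained pair therefore has conditional density $q_t\,n_t\,KH_t(v)^{K-1}$, and $H_t(V_t)$ has density $Ku^{K-1}$. In particular,
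$$\mathbb E\log\big(KH_t(V_t)^{K-1}\big)=c_K.$$
Comparing densities gives
$$\log\frac{d\Pi}{dP}=\log p(x)-\hat{\mathcal S}+\sum_t\Big(\log\big(KH_t(V_t)^{K-1}\big)-c_K\Big).$$
Taking expectations,
$$\log p(x)-\mathbb E\hat{\mathcal S}=\mathrm{KL}[\Pi\|P]\ge0. \tag{11}$$

2) Write $W_t=p(h_t|h_{<t},x)/q_t$ and $\epsilon_t=\log\big(b_t/p(h_{1:t},x)\big)$. The choice of $K$ gives
$$m_-\le e^{-(K-1)/(2A)}\le\frac1A,\qquad m_+=2A(1-a^K)\ge2A-2\ge A.$$
Before clipping, $y_t=W_te^{\epsilon_t-\epsilon_{t-1}}$ lies in $[1/A,A]$. So no clipping occurs.

Fix $t$ and condition on the past. Under $P$, the pair $(h_t,V_t)$ has conditional density $p(h_t|h_{<t},x)\,\tilde n_t$. The log ratio of the two conditional densities is therefore
$$X_t=\epsilon_t-\epsilon_{t-1}+(K-1)\log\frac{H_t(V_t)}{V_t}. \tag{12}$$

We bound the range of $X_t$. Let $z=\mathbb E_{q_t}y_t$, which lies in $[e^{-2\delta},e^{2\delta}]$. Step 3 gives $H_t(a)=(m_+-z)/(m_+-m_-)$. The identity $am_-+(1-a)m_+=1$ gives $a=(m_+-1)/(m_+-m_-)$. Hence on $(0,a]$,
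$$\frac{H_t(v)}v=\kappa:=\frac{m_+-z}{m_+-1}.$$
On $[a,1]$ the function $H_t$ is affine, so $H_t(v)/v$ moves monotonically from $\kappa$ to $1$.

For $A\ge4$ and $\delta\le1/2$ we have
$$|z-1|\le3.5\,\delta,\qquad m_+-\max\{z,1\}\ge2A-2-e\ge0.8A,\qquad K-1\le2.2\,A\log A.$$
The mean value theorem then gives $(K-1)|\log\kappa|\le9.625\,\delta\log A$. Since $\epsilon_{t-1}$ is fixed by the past, $X_t$ lies in an interval of length at most
$$\lambda:=2\delta+9.625\,\delta\log A\le11.1\,\delta\log A.$$

The two conditional laws have the same null sets, so the conditional expectation of $e^{-X_t}$ under $\Pi$ equals one. Hoeffding's lemma states that $\mathbb Ee^{-X}\le\exp(-\mathbb EX+\lambda^2/8)$ whenever $X$ lies in an interval of length $\lambda$. The conditional KL divergence is therefore at most $\lambda^2/8\le16\,\delta^2\log^2A$. The chain rule and (11) complete the proof of part 2.

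3) If $\delta=0$, then $z=1$ and $H_t(v)=v$. So (12) vanishes and $\Pi=P$. The bound is exact, and $h$ has law $p(h|x)$.

The product of the $y_t$ telescopes to $W(h)$, so
$$\hat{\mathcal S}=\log p(x)+\sum_t\Big(\log K-c_K+\big(1-\tfrac1K\big)\log V_t^K\Big).$$
Each $V_t^K$ is uniform given the past. The variables $\log V_t^K$ are thus independent with variance one, which gives the stated variance. ∎

## D Proof of Proposition 3

After shifting and rescaling the coordinates, the posterior is $\mathcal N(0,\Sigma)$ with unit diagonal. Its eigenvalues are $1\pm|\rho|$, and its eigenvectors are $(1,\pm1)/\sqrt2$. Put $\kappa=(1+|\rho|)/(1-|\rho|)$.

*Necessity.* Suppose a Gaussian $q$ with diagonal covariance $\Psi$ satisfies (5). Then $W\le K$, so
$$q(B)^K\le p(B|x)\le Kq(B)\qquad\text{for all }B.$$
Apply this to the half-spaces $\{v^\top h>t\}$, take logarithms, divide by $t^2$, and let $t\to\infty$. This gives
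$$v^\top\Sigma v\le v^\top\Psi v\le K\,v^\top\Sigma v.$$
Both eigenvectors of $\Sigma$ have $v^\top\Psi v=\operatorname{tr}\Psi/2$. Hence $1+|\rho|\le\operatorname{tr}\Psi/2\le K(1-|\rho|)$, so $K\ge\kappa$.

*Sufficiency.* The case $\rho=0$ is trivial. Otherwise take $q=\mathcal N(0,(1+|\rho|)I)$. Then $W$ depends only on the coordinate along the minor eigenvector, and it decreases in the absolute value of that coordinate. With $S(t)=\mathbb P(\chi_1^2>t)$, the sublevel sets of $W$ give $L(S(t))=S(\kappa t)$.

The $\chi^2_1$ density $f(t)\propto t^{-1/2}e^{-t/2}$ is log-convex. By Hölder's inequality, so is $S(t)=\int_0^\infty f(t+s)\,ds$. Since $S(0)=1$, it follows that
$$S(\kappa t)\ge S(t)^\kappa\ge S(t)^K\qquad\text{whenever }K\ge\kappa.$$
This is (10), so $\Delta_K=0$. ∎
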